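# A Cube-Root Law for the Cost of Communication in a Team Facing a Passive Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents control a finite stochastic system for $T$ stages, with stage costs in $[0,1]$, while an adversary hears everything they say. Silence is free, and an agent pays $\rho$ per transmission. We determine how much this charge can raise the team's min-max cost. Suppose that the agent holds a fixed secret with $N\ge2$ possible values and that the adversary is passive, meaning that its actions enter the cost but not the dynamics. For $T\ge N$, the largest possible increase is of order $\min\{\rho T,(N\rho)^{1/3}T^{2/3},T\}$. For every horizon, $O(N/\varepsilon^2)$ expected transmissions by that agent bring the average cost within $\varepsilon$ of the optimum under free communication, and some games need this many. The upper bound extends to controlled Markov states, in terms of how often the state changes and how quickly it forgets its past. Passivity cannot be dropped: if the adversary controls the global state, the increase can be of order $\min\{\rho,1\}T$ with a single secret bit. The games in the lower bounds depend on the parameters.

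## I. Introduction

Agents with private observations usually have to communicate in order to act well together. When transmissions consume energy or bandwidth, deciding when to speak becomes part of the control problem. In a purely cooperative system, an agent whose private information never changes has an easy solution. It announces that information once and then stays silent.

An eavesdropper takes this solution away. The agent must now disclose only what its partner needs, and what the partner needs changes as the system evolves. A fixed secret may therefore be released through a long sequence of weakly informative messages. Kartik, Sudhakara, Jain and Nayyar [1] formulated the joint choice of communication and control against such an adversary and gave a dynamic program for the min-max cost. The dynamic program does not say how much communication is needed, or how the cost scales with the charge for a transmission.

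In this paper we answer these questions for unencrypted messages. For an agent with a fixed $N$-valued secret, the worst cases over all finite games are as follows. The middle column assumes $T\ge\max\{N,3\}$. The last column assumes that $\varepsilon$ is small and $T\ge N/\varepsilon^2$.

| Adversary | Increase in cost due to the charge $\rho$ | Transmissions for average loss $\varepsilon$ |
|---|---|---|
| None (a message can carry the secret) | at most $\rho$ | at most $1$ |
| Passive eavesdropper | $\Theta(\min\{\rho T,(N\rho)^{1/3}T^{2/3},T\})$ | $\Theta(N/\varepsilon^2)$ |
| Eavesdropper controlling the global state | $\Theta(\min\{\rho,1\}T)$ | $\Theta(T)$ |

All implied constants are absolute. In particular, the upper bounds do not depend on the partner's state space, the global state space or the action spaces.

The main step is a procedure that simulates an arbitrary team strategy with few transmissions. It runs in real time and uses the original message alphabet, even when the only choice is between a beep and silence.

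*a) Related Works:* The cooperative problem with costly state sharing was solved in [2] by the common information approach [3], and the adversary was added in [1]. Our Lemma 1 is the conditional independence property of those papers.

Controlling a public belief by splitting it goes back to Aumann and Maschler [4]. Splitting by two informed parties was studied by Aumann and Hart [5]. The closest bounds on the length of such exchanges concern static problems. Braverman and Schneider [6] showed that $(n/\varepsilon)^{O(n)}$ rounds suffice to approach the information complexity of a function with $n$ input pairs. Their entropic objective and correlated inputs are outside our model. Paes Leme et al. [7] analyzed optimal conversations and their convergence for binary types. We know of no earlier bound for the dynamic problem with an eavesdropper that is independent of the horizon.

Our proofs borrow several ideas. Perturbing a process at random so that it rarely has to be updated is the principle of the lazy online algorithms of Kalai and Vempala [8]. In our setting each update must also be a Bayesian split of a belief. We obtain it from Strassen's theorem [9] after removing the common part of two measures, as in Rost's filling scheme [10]. The example for an adversary that controls the state adapts the market game of De Meyer and Moussa Saley [11] and the martingale variation bounds of [4], [12].

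*b) Notation:* Subscripts $t$ refer to time and superscripts $i$ to agents. We write $X_{1:t}=(X_1,\dots,X_t)$. Probability vectors are row vectors, and $\mathbf 1$ is the all-ones vector. The Euclidean norm is $|\cdot|$, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The indicator of an event $E$ is $1\{E\}$.

## II. Problem Formulation

The system has a global state $X^0_t$ and a local state $X^i_t$ for each agent $i=1,2$. Agent $i$ applies a control $U^i_t$, and the adversary applies $U^a_t$. All state and action spaces are finite. The initial states are independent, and independent disturbances drive the transitions
$$
X^0_{t+1}\sim P^0_t(\cdot\mid X^0_t,U^a_t),\qquad
X^i_{t+1}\sim P^i_t(\cdot\mid X^0_t,X^i_t,U^i_t).
$$
We write $X_t=(X^1_t,X^2_t)$ and $U_t=(U^1_t,U^2_t)$.

At each stage the agents first choose messages $M^i_t\in\{0,1,\dots,K\}$ simultaneously, where $K\ge1$. The message $0$ is silence, and any other message is a *transmission*. The three controls are then chosen simultaneously.

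**Information structure and decision strategies:** The public histories before and after the messages of stage $t$ are
$$
C_t=(X^0_{1:t},U^a_{1:t-1},M^1_{1:t-1},M^2_{1:t-1}),\qquad C_{t^+}=(C_t,M^1_t,M^2_t).
$$
The adversary knows the public history. Each agent also knows its own past and present local states and its own past controls. Every player may use an independent private random seed. By Kuhn's theorem, this is equivalent to using behavioral strategies.

**Strategy optimization problem:** Let $c_t$ take values in $[0,1]$, and let $B^i=\mathbb E\sum_{t=1}^T1\{M^i_t\neq0\}$. The total cost is
$$
J=\mathbb E\sum_{t=1}^T c_t(X^0_t,X_t,U_t,U^a_t)+\rho B^1+\rho' B^2 ,\qquad \rho,\rho'\ge0.
$$
Let $S^u(\rho,\rho')$ be the minimum over team strategies of the maximum of $J$ over adversary strategies. We fix $\rho'$ and study the price of agent 1's communication,
$$
\mathrm{Price}(\rho)=S^u(\rho,\rho')-S^u(0,\rho').
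$$
The team can keep its strategy unchanged, or it can stay silent. Hence every game satisfies
$$
0\le \mathrm{Price}(\rho)\le\min\{\rho T,T\}. \tag{1}
$$

**Assumption 1 (Passive adversary).** The kernels $P^0_t$ do not depend on $U^a_t$.

Let $N\ge2$ be the number of local states of agent 1. Define
$$
\delta_t=\max_{x^0,x,u}\big(1-P^1_t(x\mid x^0,x,u)\big),\qquad
\beta_t=\max_{x^0,x,x',u}\mathrm{TV}\big(P^1_t(\cdot\mid x^0,x,u),P^1_t(\cdot\mid x^0,x',u)\big).
$$
The *volatility* $D$ and the *recovery time* $\tau$ of agent 1 are
$$
D=\sum_{t=1}^{T-1}\delta_t,\qquad \tau=\max_{1\le s\le T}\sum_{t=s}^T\prod_{k=s}^{t-1}\beta_k\le T .
$$

**Remark 1.** For $K=1$, this is the maximum-information structure of [1] with every packet erased, so that only the decisions to transmit are seen. For larger $K$ an agent chooses what to send, possibly its whole state. We do not model encryption or the automatic two-way exchange of [1]. In [1], one charge is paid whenever at least one agent transmits. For a constant charge $\rho$, the resulting value lies between $S^u(\rho,0)$ and $S^u(\rho,\rho)$. Our lower bounds therefore apply to it, as does the sum of our upper bounds for the two agents.

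### A. Examples of Local Dynamics

*1) Fixed secret:* If $X^1_t$ never changes, then $D=0$ and $\tau=T$.

*2) Occasionally redrawn secret:* If $X^1_t$ is privately redrawn from a fixed distribution with probability $\delta$ at each stage, then $D\le\delta T$ and $\tau\le1/\delta$.

*3) Repeated missions:* Suppose that $X^1_t$ is constant within each of several missions of equal length and is redrawn between them. Then $\tau$ is the length of a mission, and $1+D$ is at most the number of missions.

## III. Preliminary Results and a Simplified Game

**Lemma 1 (Conditional independence).** Given $C_t$ or $C_{t^+}$, the private data of the two agents, including their seeds, are independent. The conditional law of $X^1_t$ given $C_{t^+}$ depends only on $(C_t,M^1_t)$.

*Proof.* Fix a public history. Along it, an agent's states and decisions are functions of its own initial state, disturbances and seed. The event that this history occurs is an intersection of three events. One concerns these variables for agent 1, one concerns them for agent 2, and one concerns the remaining variables. Conditioning on such an intersection preserves independence. Neither agent 1's event nor $X^1_t$ involves $M^2_t$. ∎

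Call a team strategy *oblivious* if it does not use the adversary's actions. For such strategies we delete those actions from the public history. *Public coins* are independent random variables, revealed to all players as the game proceeds.

**Lemma 2.** Under Assumption 1, there is an oblivious min-max strategy. The worst-case cost of an oblivious strategy is
$$
\sum_{t=1}^T\mathbb E\max_{u}\mathbb E\big[c_t(X^0_t,X_t,U_t,u)\mid C_{t^+}\big]+\rho B^1+\rho'B^2. \tag{2}
$$
Allowing public coins, and including them in $C_{t^+}$, does not lower the minimum of (2).

*Proof.* Against an oblivious strategy, the adversary's action affects only the current cost. This gives (2).

Given any team strategy, let the adversary maximize the current conditional cost at every stage, breaking ties deterministically. Its actions are then functions of the rest of the public history. Substitute these functions into the team strategy. The result is oblivious, and (2) equals the original cost against this particular adversary.

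Finally, future coins are independent of the play so far. Conditioning on all the coins therefore leaves each inner expectation in (2) unchanged. Thus (2) is an average of the costs obtained by fixing the coins, and some fixed value does at least as well. ∎

We call the first sum in (2) the *control cost*.

## IV. Characterization of the Price of Communication

### A. Passive Adversary

**Theorem 1.** Under Assumption 1, for every $K\ge1$ and $\rho>0$,
$$
\mathrm{Price}(\rho)\le\min\big\{\rho T,\ 145\,(1+D)(N\rho\tau^2)^{1/3},\ T\big\}.
$$

The proof is completed in Section IV-B. For a fixed secret, the middle term is $145(N\rho)^{1/3}T^{2/3}$. For a secret redrawn at rate $\delta$, the long-run price per stage is at most $145(N\rho\delta)^{1/3}$.

The next theorem matches all three terms when $T=(1+D)\tau$. This includes the case of a fixed secret.

**Theorem 2.** Let $N\ge2$, $D\ge0$ and $\tau\ge N$ be integers. Let $T=(1+D)\tau$ and $\rho>0$. There is a game satisfying Assumption 1 in which agent 1 has at most $N$ states, volatility at most $D$ and recovery time $\tau$, and in which
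$$
\mathrm{Price}(\rho)\ge\frac1{1200}\min\big\{\rho T,\ (1+D)(N\rho\tau^2)^{1/3},\ T\big\}
$$
for all $K\ge1$ and $\rho'\ge0$.

*Proof.* See Appendix IV. ∎

Call a strategy *$\varepsilon$-good* if its worst-case cost with $\rho=0$ is at most $S^u(0,\rho')+\varepsilon T$.

**Corollary 1.** There are absolute constants $c,C>0$ with the following properties. In every game with a passive adversary and a fixed $N$-valued secret, some $\varepsilon$-good strategy has $B^1\le CN/\varepsilon^2$. If $\varepsilon\le1/1200$ and $T\ge N/\varepsilon^2$, there is such a game in which every $\varepsilon$-good strategy has $B^1\ge cN/\varepsilon^2$ against some adversary strategy.

*Proof.* Take $\rho=\varepsilon^3T/(145^3N)$, so that $\mathrm{Price}(\rho)\le\varepsilon T$. An oblivious min-max strategy for this charge is $\varepsilon$-good and satisfies $\rho B^1\le\varepsilon T$. The lower bound is proved in Appendix IV. ∎

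### B. Simulating a Strategy with Few Transmissions

Fix an oblivious *reference strategy* and a number $h\in(0,1/8]$. The team will maintain a virtual public history $\hat C$ that has exactly the law of the reference history. Most of agent 1's virtual messages will be produced by public coins. Agent 1 will act on a private *proxy state*, whose public law is a random perturbation of the reference belief.

We use the following quantities, computed under the reference strategy at the history $\hat C$:

- $p$ is the current conditional law of agent 1's state.
- $\lambda_m$ is the probability that agent 1 sends $m$, and $p^m$ is the resulting conditional law. Thus $\sum_m\lambda_mp^m=p$.
- After the messages, $\gamma(u\mid x)$ is the conditional law of $U^1_t$ given $X^1_t=x$. It is arbitrary if $x$ has probability zero.
- $Q(x,\cdot)=\sum_u\gamma(u\mid x)P^1_t(\cdot\mid X^0_t,x,u)$.

By Lemma 1, the reference belief alternates between *message steps* $p\mapsto p^m$ and *transition steps* $p\mapsto pQ$.

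*1) The perturbation:* Put $\ell_x=1+Np_x$. Each state $x$ has a *level* $r_x$, initially equal to $\ell_x$, and a *width*
$$
w_x=h\,r_x^{3/4}/N .
$$
Let $\varphi(s)=\cos^2(\pi s/2)\,1\{|s|\le1\}$. The perturbation $\eta\in\mathbb R^N$ will have density
$$
\Phi_w(\eta)=\prod_x w_x^{-1}\varphi(\eta_x/w_x).
$$

After each change of $p$ we *refresh* the levels. For every $x$ with $\ell_x\notin[r_x/2,2r_x]$, we set $r_x=\ell_x$ and multiply $\eta_x$ by the ratio of the new width to the old one. After a refresh, $|\eta_x|\le w_x\le2h(p_x+1/N)$, and so $\|\eta\|_1\le4h$.

Define
$$
q(p,\eta)=(1-6h)p+\eta+\frac{6h-\sum_z\eta_z}{N}\,\mathbf 1 .
$$
After a refresh, $q_x\ge(1-8h)p_x\ge0$. Hence $q=q(p,\eta)$ is a probability vector, and
$$
\|q-(1-6h)p\|_1\le14h,\qquad \mathrm{TV}(q,p)\le10h. \tag{3}
$$
Put $\Delta^m=(1-6h)(p^m-p)$. For all $\eta,\eta'$, the definition of $q$ gives
$$
q(p^m,\eta)=q(p,\eta+\Delta^m),\qquad \|q(p,\eta)-q(p,\eta')\|_1\le2\|\eta-\eta'\|_1. \tag{4}
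$$

*2) One message step:* Let $\chi(s)=\min\{s^2,|s|\}$. The next lemma shows that the probability of needing a real message is of second order in the change of belief.

**Lemma 3.** There is a measurable randomized rule that assigns to $\eta$ a list $(\alpha_j,m_j,\eta^j)_{j=0}^K$, where $\alpha$ is a probability vector, with the following properties. If $\eta\sim\Phi_w$ and $j^*$ is drawn according to $\alpha$, then:

(a) $\sum_j\alpha_j(\eta^j+\Delta^{m_j})=\eta$ almost surely.

(b) $m_{j^*}$ and $\eta^{j^*}$ are independent, with laws $\lambda$ and $\Phi_w$.

(c) $\mathbb P(\alpha_0<1)\le\frac{11}2\sum_m\lambda_m\sum_x\chi(\Delta^m_x/w_x)$.

*Proof.* See Appendix I. ∎

The exponent $3/4$ in the widths keeps both of the following sums free of logarithmic factors. Here $w$ and $w'$ are the widths before and after a step and its refresh.

**Lemma 4.** Under the reference strategy,
$$
\mathbb E\sum_{\text{message steps}}\sum_m\lambda_m\sum_x\chi(\Delta^m_x/w_x)\le\frac{17N(1+D)}{h^2}, \tag{5}
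$$
$$
\mathbb E\sum_{\text{all steps}}\|w'-w\|_1\le\frac{21}{2}h(1+D). \tag{6}
$$

*Proof.* See Appendix II. ∎

*3) The strategy:* To *adjust* the proxy from a law $q$ to a law $q'$, agent 1 privately applies the transition kernel of a maximal coupling of $q$ and $q'$. If the proxy has law $q$, this changes its value with probability $\mathrm{TV}(q,q')$.

---

**Algorithm 1: Simulation of the reference strategy**

Set $\hat C=X^0_1$ and let $p$ be the law of $X^1_1$. Draw $\eta\sim\Phi_w$ publicly. Agent 1 sets its proxy $\tilde X$ equal to $X^1_1$ and adjusts it from $p$ to $q(p,\eta)$. Agent 2 follows its reference strategy throughout, using $\hat C$ as the public history.

For $t=1,\dots,T$:

1. Public coins generate the list of Lemma 3. For each $j$ with $\alpha_j>0$, refresh the triple $(p^{m_j},r,\eta^j)$. Let $q^j$ be the resulting value of $q$, and put $\bar q=\sum_j\alpha_jq^j$.
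2. Agent 1 adjusts its proxy from $q(p,\eta)$ to $\bar q$. If the proxy is now $x$, it sends $j$ with probability $\alpha_jq^j_x/\bar q_x$.
3. Append $(m_j,M^2_t)$ to $\hat C$. Replace $(p,r,\eta)$ by the $j$th refreshed triple.
4. Agent 1 draws $U^1_t$ from $\gamma(\cdot\mid\tilde X)$. Stop if $t=T$.
5. After observing $X^1_{t+1}$, agent 1 draws its next proxy from the conditional law in a maximal coupling of $P^1_t(\cdot\mid X^0_t,X^1_t,U^1_t)$ and $P^1_t(\cdot\mid X^0_t,\tilde X,U^1_t)$.
6. Replace $p$ by $pQ$, refresh, and append $X^0_{t+1}$ to $\hat C$. Agent 1 adjusts its proxy from $q^jQ$ to the new $q(p,\eta)$.

---

**Proposition 1.** Under Assumption 1, Algorithm 1 leaves $B^2$ unchanged and raises the control cost by at most $45h\tau(1+D)$. It satisfies
$$
B^1\le100N(1+D)/h^2 .
$$

*Proof.* See Appendix III. ∎

*Proof of Theorem 1.* Let the reference strategy be optimal when agent 1's transmissions are free, and put $h=(N\rho/\tau)^{1/3}$. If $h\le1/8$, Proposition 1 and Lemma 2 give
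$$
\mathrm{Price}(\rho)\le(1+D)\Big(45h\tau+\frac{100N\rho}{h^2}\Big)=145(1+D)(N\rho\tau^2)^{1/3}.
$$
If $h>1/8$, the right side exceeds $18\tau(1+D)$. This is at least $T$, by (9) in Appendix III. The remaining bounds are (1). ∎

### C. An Adversary That Controls the Global State

The simulation needs $\eta$ to keep its density when we condition on the virtual history. An adversary that controls the global state can make that history depend on $\eta$. In this case no method improves on the order of (1).

**Theorem 3.** For every $T\ge3$ and $\rho>0$, there is a game in which agent 1 holds one fixed secret bit, $X^0_{t+1}=U^a_t$, and
$$
\mathrm{Price}(\rho)\ge\min\{\rho,1\}\,T/700
$$
for all $K\ge1$ and $\rho'\ge0$.

*Proof.* See Appendix V. ∎

In the game for $\rho=1$, every $\frac1{1400}$-good strategy therefore has $B^1\ge T/1400$ against some adversary strategy.

## V. Conclusions

We determined, up to absolute constants, the worst-case price of communicating about a fixed secret in front of an eavesdropper. Against a passive adversary the price obeys a cube-root law, and the number of transmissions needed for a given average loss does not grow with the horizon. Control of the global state allows the adversary to force transmissions at a constant fraction of the stages.

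Three questions remain open.

1. Our lower bounds use games that grow with $T$. In Theorem 2, agent 2's state space and two of the action spaces are also exponential in $N$. We have not shown that one fixed game attains these growth rates.
2. We have not shown that Theorem 1 is sharp when $\tau(1+D)$ is much larger than $T$.
3. The imperfectly encrypted channels of [1] are not covered.

## References

[1] D. Kartik, S. Sudhakara, R. Jain and A. Nayyar, "Optimal communication and control strategies for a multi-agent system in the presence of an adversary," arXiv preprint, 2022.

[2] S. Sudhakara, D. Kartik, R. Jain and A. Nayyar, "Optimal communication and control strategies in a multi-agent MDP problem," arXiv preprint, 2021.

[3] A. Nayyar, A. Mahajan and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Automat. Control*, vol. 58, 2013.

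[4] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[5] R. J. Aumann and S. Hart, "Bi-convexity and bi-martingales," *Israel J. Math.*, vol. 54, 1986.

[6] M. Braverman and J. Schneider, "Information complexity is computable," arXiv:1502.02971.

[7] R. Paes Leme, J. Schneider, H. Shang and S. Zheng, "Bayesian conversations," arXiv:2307.08827.

[8] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. System Sci.*, vol. 71, 2005.

[9] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[10] H. Rost, "The stopping distributions of a Markov process," *Invent. Math.*, vol. 14, 1971.

[11] B. De Meyer and H. Moussa Saley, "On the strategic origin of Brownian motion in finance," *Internat. J. Game Theory*, vol. 31, 2003.

[12] J.-F. Mertens and S. Zamir, "The maximal variation of a bounded martingale," *Israel J. Math.*, vol. 27, 1977.

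[13] G. Winkler, "Extreme points of moment sets," *Math. Oper. Res.*, vol. 13, 1988.

## Appendix I: Proof of Lemma 3

We use two known facts.

**(F1)** Let $\mu,\mu'$ be compactly supported finite measures on $\mathbb R^N$ with $\int f\,d\mu\le\int f\,d\mu'$ for every convex $f$. Then some Markov kernel $\kappa$ carries $\mu$ to $\mu'$, with $\kappa(\eta,\cdot)$ having mean $\eta$ for $\mu$-almost every $\eta$ [9].

**(F2)** A compactly supported probability measure on an affine space of dimension at most $K$ is a mixture of measures that have the same mean and at most $K+1$ atoms, all in its support. This follows from Choquet's theorem and the description of extreme points in [13]. Within a fixed closed ball, the admissible pairs of a measure and a mixing law form a compact set. The mixing law can therefore be selected measurably.

**Construction.** Discard the messages with $\lambda_m=0$. The span $V$ of the remaining $\Delta^m$ has dimension at most $K$, since $\sum_m\lambda_m\Delta^m=0$. Put
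$$
\Phi^+=\sum_m\lambda_m\Phi_w(\cdot-\Delta^m).
$$
Let $\mu$ and $\mu'$ have densities $(\Phi_w-\Phi^+)_+$ and $(\Phi^+-\Phi_w)_+$. Then $\mu'-\mu$ has density $\Phi^+-\Phi_w$. Jensen's inequality gives the hypothesis of (F1), so we obtain a kernel $\kappa$.

Let $\Pi$ be the orthogonal projection onto $V^\perp$. The integrals of $|\Pi\eta|^2$ under $\mu$ and $\mu'$ are equal. Since $\kappa$ preserves means,
$$
\iint|\Pi(y-\eta)|^2\,\kappa(\eta,dy)\,\mu(d\eta)=0 .
$$
Thus $\kappa(\eta,\cdot)$ is supported on $\eta+V$ for $\mu$-almost every $\eta$.

Given $\eta$, with probability $\min\{1,\Phi^+(\eta)/\Phi_w(\eta)\}$ set $\alpha_0=1$ and $y^0=\eta$. Otherwise, apply (F2) to $\kappa(\eta,\cdot)$ and draw weights $\alpha_j$ and points $y^j$ with $\sum_j\alpha_jy^j=\eta$. The selected point $y^{j^*}$ has density
$$
\min\{\Phi_w,\Phi^+\}+(\Phi^+-\Phi_w)_+=\Phi^+ .
$$

For each $j$ with $\alpha_j>0$, draw $m_j=m$ with probability $\lambda_m\Phi_w(y^j-\Delta^m)/\Phi^+(y^j)$, and put $\eta^j=y^j-\Delta^{m_j}$. The denominator is positive almost surely. Property (a) holds by construction, and (b) is Bayes' rule. Moreover,
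$$
\mathbb P(\alpha_0<1)\le\tfrac12\|\Phi^+-\Phi_w\|_{L^1}. \tag{7}
$$

**The estimate.** Rescale the coordinates so that every width is $1$, and write $\Phi$ for the product density. The function $\varphi$ has a Lipschitz derivative. Its score $\psi=\varphi'/\varphi$ has mean $0$ and variance $\pi^2$ under $\varphi$, and $\int|\varphi''|=2\pi$. Independence of the coordinates gives $\|\partial_v\Phi\|_{L^1}\le\pi|v|$ and
$$
\|\partial_v^2\Phi\|_{L^1}\le2\pi|v|^2+\mathbb E\Big|\sum_{x\ne z}v_xv_z\psi(\eta_x)\psi(\eta_z)\Big|\le(2\pi+\sqrt2\,\pi^2)|v|^2 .
$$
The last inequality uses the second moment of the sum. Taylor's formula in $L^1$ now gives
$$
\|\Phi(\cdot-v)-\Phi+\partial_v\Phi\|_{L^1}\le\min\{11|v|^2,2\pi|v|\}\le11\sum_x\chi(v_x). \tag{8}
$$

To check the last inequality, let $a=\sum_{|v_x|\le1}v_x^2$ and $b=\sum_{|v_x|>1}|v_x|$. If $b=0$, use the first term of the minimum. Otherwise $b>1$, and $|v|\le\sqrt a+b\le a+\frac14+b\le\frac54(a+b)$.

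Average (8) over the vectors $v^m=(\Delta^m_x/w_x)_x$ with weights $\lambda_m$. The first-order terms cancel, because $\sum_m\lambda_mv^m=0$. Together with (7), this proves (c). ∎

## Appendix II: Proof of Lemma 4

We have $\ell_x\ge1$ and $\sum_x(\ell_x-1)=N$. Write $\ell'$ for the value after a step. At a message step, $\ell'$ has conditional mean $\ell$. At the transition step of stage $t$,
$$
\sum_x(\ell'_x-\ell_x)_+=N\,\mathrm{TV}(pQ,p)\le N\delta_t .
$$

**Proof of (5).** Fix a coordinate and omit its index. Put
$$
G=\sqrt\ell+\frac{\ell'-\ell}{2\sqrt\ell}-\sqrt{\ell'}=\frac{(\ell'-\ell)^2}{2\sqrt\ell\,(\sqrt\ell+\sqrt{\ell'})^2},\qquad z=\frac{|\ell'-\ell|}{\ell^{3/4}}.
$$
If $\ell'\le2\ell$, then $(\sqrt\ell+\sqrt{\ell'})^2\le6\ell$, so $G\ge z^2/12$. If $\ell'>2\ell$, then $(\sqrt\ell+\sqrt{\ell'})^2\le6(\ell'-\ell)$, so $G\ge z/12$. In both cases $\chi(z)\le12G$.

Since $r\ge\ell/2$, we have $|\Delta^m/w|\le2^{3/4}z/h$. Therefore
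$$
\chi(\Delta^m/w)\le 2^{3/2}h^{-2}\chi(z)\le34\,G/h^2 .
$$

The potential $\sum_x\sqrt{\ell_x}$ starts at no more than $3N/2$ and is always at least $N$. Its expected decrease at a message step is $\mathbb E\sum_xG_x$. It increases by at most $N\delta_t/2$ at a transition step. The expected total of $\sum_xG_x$ over message steps is therefore at most $N(1+D)/2$. This proves (5).

**Proof of (6).** Let $g(s)=s^{3/4}$, and consider the potential
$$
\Psi=\sum_x\big[g(r_x)+g'(r_x)(\ell_x-r_x)\big].
$$
By concavity, $\Psi\ge N$ always, and initially $\Psi\le N+\frac34N$. With the levels held fixed, a message step does not change $\Psi$ in expectation. A transition step raises it by at most $\frac34N\delta_t$, since $0<g'(r_x)\le\frac34$.

Refreshing a coordinate from level $r$ to level $\ell=sr$ lowers $\Psi$ by
$$
g(r)+g'(r)(\ell-r)-g(\ell)=|g(\ell)-g(r)|\cdot\Big|\frac{\frac34(s-1)}{s^{3/4}-1}-1\Big| .
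$$
The chord slope $(s^{3/4}-1)/(s-1)$ is decreasing in $s$. It exceeds $0.81$ at $s=1/2$ and is below $0.69$ at $s=2$. The last factor is therefore at least $1/14$ whenever a refresh occurs.

It follows that the expected sum of $|g(\ell)-g(r)|$ over all refreshes is at most $14\cdot\frac34N(1+D)$. Multiplying by $h/N$ gives (6). ∎

## Appendix III: Proof of Proposition 1

Let $\mathcal H$ denote the actual public history, including the coins used so far. It determines $\hat C$ and $\eta$. In turn, $\hat C$ determines $p$, $r$ and $w$.

**Claim 1.** The following hold at the start of each stage and after line 3.

(i) $\hat C$ has the law of the reference history. Given $\hat C$, the vector $\eta$ has density $\Phi_w$.

(ii) Given $\mathcal H$, the agents' private data are independent, and those of agent 2 have their reference conditional law given $\hat C$.

(iii) Given $\mathcal H$, the proxy has law $q(p,\eta)$.

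*Proof.* For (ii), fix the coins and apply the proof of Lemma 1. The condition on agent 2's variables is that its reference strategy, when fed $\hat C$, sends the messages recorded there. This is the same condition as in the reference game.

We prove (i) and (iii) by induction. Both hold initially. After the adjustment in line 2, the proxy has law $\bar q$. Given $\mathcal H$ and the list, agent 1 thus sends $j$ with probability $\alpha_j$, and the posterior of the proxy is $q^j$. This gives (iii).

By Lemma 3(b), given the previous $\hat C$, the pair $(m_j,\eta^j)$ has the product law of $\lambda$ and $\Phi_w$. By (ii), $M^2_t$ has its reference law and is conditionally independent of this pair. The refresh rescales $\eta^j$ by factors that are determined by the new $\hat C$. This gives (i).

After lines 4 and 5 the proxy has law $q^jQ$, so line 6 restores (iii). By Assumption 1, the law of $X^0_{t+1}$ given the entire past depends only on $X^0_t$. Appending it to $\hat C$ preserves (i) and (iii). ∎

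**Transmissions.** Claim 1(i) shows that $B^2$ is unchanged. Agent 1 is silent whenever $\alpha_0=1$. Lemma 3(c) and (5) give
$$
B^1\le\tfrac{11}2\cdot17N(1+D)/h^2\le100N(1+D)/h^2 .
$$

**Adjustments.** We next bound the expected number of adjustments that change the proxy. The initial adjustment contributes at most $10h$, by (3).

For line 2, Lemma 3(a) and (4) give
$$
q(p,\eta)=\sum_j\alpha_j\,q(p^{m_j},\eta^j).
$$
A refresh to widths $w^j$ moves $\eta^j$ by at most $\|w^j-w\|_1$ in $\ell^1$ norm. By (4), the adjustment changes the proxy with probability at most $\sum_j\alpha_j\|w^j-w\|_1$.

For line 6, let $q=q(p,\eta)$ be the law before the transition. Then
$$
qQ-q(pQ,\eta)=\big(q-(1-6h)p\big)(Q-I).
$$
Each row of $Q-I$ has $\ell^1$ norm at most $2\delta_t$. By (3) and (4), this adjustment changes the proxy with probability at most $14h\delta_t+\|w'-w\|_1$.

By (6), the expected total number of changes is at most
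$$
A:=10h+14hD+\tfrac{21}2h(1+D).
$$

**Control cost.** Let $e_t$ be the probability that $\tilde X\ne X^1_t$ in line 4. Let $a_t$ be the expected number of changes caused by adjustments since the previous execution of line 4, or since the start if $t=1$. In line 5, equal states stay equal, and unequal states stay unequal with probability at most $\beta_t$. Hence $e_1\le a_1$ and $e_{t+1}\le\beta_te_t+a_{t+1}$. It follows that $\sum_te_t\le\tau A$.

Fix an adversary action $u$. By Claim 1, the conditional cost given $\mathcal H$, computed with the proxy in place of $X^1_t$, has the form $\sum_xq_x\bar c(x,u)$ with $\bar c\in[0,1]$. The reference conditional cost at $\hat C$ is $\sum_xp_x\bar c(x,u)$, with the same $\bar c$. These differ by at most $10h$, by (3).

Restoring the true state adds at most $\mathbb P(\tilde X\neq X^1_t\mid\mathcal H)$, uniformly in $u$. Now maximize over $u$, take expectations and sum over $t$. The control cost rises by at most $10hT+\tau A$.

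Finally, sum the identity
$$
1=\prod_{k=1}^{t-1}\beta_k+\sum_{s=1}^{t-1}(1-\beta_s)\prod_{k=s+1}^{t-1}\beta_k
$$
over $t=1,\dots,T$. Since $N\ge2$, we have $1-\beta_s\le2\delta_s$. This gives
$$
T\le\tau(1+2D). \tag{9}
$$
Hence $10hT+\tau A\le h\tau(30.5+44.5D)\le45h\tau(1+D)$. ∎

## Appendix IV: Proof of Theorem 2

We first treat $D=0$, so that $T=\tau$. Let $d=\lfloor N/2\rfloor$, and let $L\ge1$ be an integer with $2dL^2\le\tau$. Put
$$
\sigma=\frac1{2L},\qquad R=dL^2,\qquad k=\Big\lfloor\frac{\tau}{2R}\Big\rfloor\ge\frac{\tau}{4R}.
$$

**The game.** Agent 1's secret $(I,\omega)$ is uniform on $\{1,\dots,d\}\times\{\pm1\}$. Agent 2's state is a vector $W\in\mathcal W=(\sigma\mathbb Z\cap[-1,1])^d$, initially $0$. Coordinate $i$ is *frozen* if $|W_i|=1$.

Divide the first $2Rk$ stages into $2R$ blocks of length $k$. Let $t_j$ be the first stage of block $j$. For $j\le R$, the global state at $t_j$ is a fresh uniform index $Z_j\in\{1,\dots,d\}$. At all other stages it is $0$.

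At stage $t_j$ with $j\le R$, agent 2's control $U^2\in\{\pm1\}$ adds $\sigma U^2$ to coordinate $Z_j$, unless that coordinate is frozen. Otherwise $W$ does not change. Write $W^+$ for its value after the current control.

Agent 1 chooses $U^1\in\mathcal W$, and the adversary chooses $u\in\{\pm1\}^d$. Within the blocks the stage cost is $(\tilde c+2)/9\in[0,1]$, where
$$
\tilde c=u_I\omega-\frac{\langle u,W^+\rangle}{d}+\frac2d\|U^1-W^+\|_1+\frac{\sigma}{2d}\,\#\{i:|W^+_i|=1\}.
$$
Any remaining stages have cost zero. Define
$$
b_i(t)=d\,\mathbb E\big[\omega\,1\{I=i\}\mid C_{t^+}\big].
$$

**Free communication.** The team can keep the posterior probability of $(i,\omega)$ equal to $(1+\omega W_i)/(2d)$. When an unfrozen index $i$ is drawn, agent 1 sends a sign $s$, coded as $0$ or $1$. If $I\ne i$, the sign is uniform. If $I=i$, it has probability
$$
\frac{1+\omega(W_i+\sigma s)}{2(1+\omega W_i)}. \tag{10}
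$$
Agent 2 stays silent and applies $s$. Agent 1 chooses $U^1=W^+$.

By Bayes' rule, each sign is fair given the public history, and $b(t)=W^+$. The first three terms of $\tilde c$ then have total conditional mean zero for every $u$. Also,
$$
\mathbb P(|W^+_i|=1)\le\mathbb E(W^+_i)^2\le\sigma^2R/d=\tfrac14 .
$$
The expected sum of $\tilde c$ is therefore at most
$$
k\sigma R/4. \tag{11}
$$

**An arbitrary strategy.** By Lemma 2, it suffices to consider an oblivious strategy. Let $\bar W=\mathbb E[W^+\mid C_{t^+}]$. The adversary can make the conditional mean of the first two terms of $\tilde c$ equal to $\|b(t)-\bar W\|_1/d$.

Given $C_{t^+}$, the variables $U^1$ and $W^+$ are independent. The triangle inequality and Jensen's inequality give
$$
\mathbb E\|W^+-\bar W\|_1\le2\,\mathbb E\|W^+-U^1\|_1 .
$$
The first three terms of $\tilde c$ thus contribute at least $\mathbb E\|b(t)-W^+\|_1/d$.

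Let $\mathcal F_t$ be generated by $C_{t^+}$ and agent 2's seed. Then $W^+$ is $\mathcal F_t$-measurable. By Lemma 1, $b(t)$ is unchanged if we condition on $\mathcal F_t$, so it is a martingale for this filtration. Put $t_0=0$, and let $\mathcal F_0$ be generated by the seed alone.

Let $E_j$ be the value of $b-W^+$ at $t_j$, and put $f_j=\mathbb E\|E_j\|_1/d$. Let $z_j$ be the expected fraction of frozen coordinates after $t_j$. We set $E_0=0$ and $f_0=z_0=0$. While $W$ is constant, $\mathbb E\|b(t)-W\|_1$ cannot decrease. The expected sum of $\tilde c$ is therefore at least
$$
k\Big[\sum_{j=1}^R\Big(f_j+\frac\sigma2z_j\Big)+Rf_R\Big]. \tag{12}
$$

Fix $j\le R$, and condition on $\mathcal G=\mathcal F_{t_{j-1}}\vee\sigma(Z_j)$. The index $Z_j$ is independent of the secret and $\mathcal F_{t_{j-1}}$ jointly. Hence
$$
\mathbb E[E_j\mid\mathcal G]=E_{j-1}-\sigma\bar s\,\mathbf e_{Z_j},
$$
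where $\mathbf e_i$ is the $i$th unit vector and $\sigma\bar s$ is the conditional mean of the increment of $W_{Z_j}$.

Let $\nu_j$ be the conditional probability that agent 1 transmits at some stage in $(t_{j-1},t_j]$. If it does not transmit, then $\mathcal G$ determines agent 2's sign. Consequently
$$
|\bar s|\ge1\{Z_j\text{ is not frozen}\}-2\nu_j .
$$
Apply Jensen's inequality, and use $|y-\sigma\bar s|\ge\sigma|\bar s|-|y|$ in coordinate $Z_j$. Since $Z_j$ is uniform, we obtain
$$
d\,f_j\ge d\,f_{j-1}-2f_{j-1}+\sigma\big(1-z_{j-1}-2\mathbb E\nu_j\big).
$$
Summing over $j$ and using $\sum_j\mathbb E\nu_j\le B^1$ gives
$$
d\,f_R+\sum_{j=1}^{R-1}(2f_j+\sigma z_j)\ge\sigma(R-2B^1).
$$
As $R\ge d$, the quantity (12) is at least $k\sigma(R-2B^1)/2$.

Compare this with (11) and divide by $9$. The control cost exceeds $S^u(0,\rho')$ by at least $k\sigma(R/4-B^1)/9$. In particular,
$$
B^1\le\frac{dL^2}{8}\quad\Longrightarrow\quad\text{control cost}\ge S^u(0,\rho')+\frac{\tau}{576L}. \tag{13}
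$$
Every strategy costs at least $S^u(0,\rho')+\rho B^1$ in total. Therefore
$$
\mathrm{Price}(\rho)\ge\min\Big\{\frac{\tau}{576L},\frac{\rho dL^2}{8}\Big\}.
$$

**Choice of $L$.** Put $y=\min\{(\tau/(d\rho))^{1/3},(\tau/(2d))^{1/2}\}$ and $L=\max\{1,\lfloor y\rfloor\}$. This choice is admissible because $\tau\ge2d$.

If $y<1$, then $d\rho>\tau$, and the price is at least $\tau/576$. Otherwise $y/2\le L\le y$ and $\tau/y\ge\rho dy^2$. Using $d\ge N/3$, the price is then at least
$$
\frac{\rho dy^2}{576}\ge\frac1{1152}\min\{(N\rho\tau^2)^{1/3},\rho\tau\}.
$$
This proves the theorem for $D=0$.

**General $D$.** Play $1+D$ copies of this game in succession, redrawing the secret and resetting $W$ between copies. The volatility is at most $D$, and the recovery time is $\tau$.

Given the public history before a copy, the agents' earlier private data are independent of each other and of the new secret. They can only serve as private seeds. Each copy therefore contributes at least its own min-max value. Repeating a min-max strategy with fresh seeds attains this bound. The values, and hence the prices, add. ∎

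**Lower bound in Corollary 1.** Take $D=0$ and $L=\lfloor1/(600\varepsilon)\rfloor$. Then $2dL^2\le T$ and $T/(576L)>\varepsilon T$. By (13), every oblivious $\varepsilon$-good strategy has
$$
B^1>\frac{dL^2}{8}\ge\frac{N}{24\,(1200\varepsilon)^2}.
$$
For a general strategy, the substitution in the proof of Lemma 2 gives the same bound against the adversary used there. ∎

## Appendix V: Proof of Theorem 3

Let $n=\lfloor(T-1)/2\rfloor\ge T/4$ and $\sigma=1/\lceil2\sqrt n\rceil$. Then $\frac19\le n\sigma^2\le\frac14$. Put $\bar\rho=\min\{\rho,1\}$.

**The game.** Agent 1's secret $\omega\in\{\pm1\}$ is uniform. The adversary quotes a price $U^a_t\in\frac{\sigma}{100}\mathbb Z\cap[-1,1]$, which becomes $X^0_{t+1}$. Agent 2's state consists of an inventory $W$ and an expenditure $A$, both initially zero.

At each stage $t=2,\dots,n+1$, provided that $\max\{|W|,|A|\}<1$, agent 2's control $U^2_t\in\{\pm1\}$ produces the increments
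$$
\Delta W_t=\sigma U^2_t,\qquad\Delta A_t=X^0_t\,\Delta W_t .
$$
Otherwise the state does not change. The state space is finite, with $|W|\le1$ and $|A|\le2$.

Each of the stages $n+2,\dots,2n+1$ has cost $\bar\rho\,(3+A-\omega W)/6\in[0,1]$. All other stages have cost zero. The final state satisfies
$$
A-\omega W=\sum_{t=2}^{n+1}(X^0_t-\omega)\,\Delta W_t .
$$

**Free communication.** Use rule (10) with $d=1$ for as long as trading continues. The public mean of $\omega$ then equals the inventory, and each sign is fair whatever the adversary does. Both $W$ and $A$ are martingales with increments of size at most $\sigma$.

Trading stops early with probability at most $\mathbb EW^2+\mathbb EA^2\le2n\sigma^2\le\frac12$. The expected number of trades is thus at least $n/2$. We obtain $\mathbb EA=0$ and $\mathbb E[\omega W]=\mathbb EW^2\ge n\sigma^2/2$. Hence
$$
S^u(0,\rho')\le\bar\rho\Big(\frac n2-\frac{n^2\sigma^2}{12}\Big). \tag{14}
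$$

**An arbitrary strategy.** Let $b_t=\mathbb E[\omega\mid C_{t^+}]$, and let the adversary quote a grid point nearest to $b_t$. By Lemma 1, $\mathbb E[\omega\,\Delta W_t]=\mathbb E[b_t\,\Delta W_t]$. Therefore
$$
\mathbb E[A-\omega W]\ge-\sigma\sum_{t=2}^{n+1}\mathbb E|b_t-b_{t-1}|-\frac{n\sigma^2}{200}.
$$

Given $C_t$, the increment $b_t-b_{t-1}$ is a function of $M^1_t$ and has mean zero. Silence therefore contributes no more to its absolute mean than all the other messages together. So
$$
\mathbb E|b_t-b_{t-1}|\le2\,\mathbb E\big[|b_t-b_{t-1}|\,1\{M^1_t\ne0\}\big].
$$
Since $b_t$ is a martingale in $[-1,1]$, we have $\sum_t\mathbb E(b_t-b_{t-1})^2\le1$. The Cauchy–Schwarz inequality gives $\sum_t\mathbb E|b_t-b_{t-1}|\le2\sqrt{B^1}$.

Against this adversary,
$$
J\ge\bar\rho\Big(\frac n2-\frac{n^2\sigma^2}{1200}-\frac{n\sigma}{3}\sqrt{B^1}+B^1\Big)\ge\bar\rho\Big(\frac n2-\frac{n^2\sigma^2}{1200}-\frac{n^2\sigma^2}{36}\Big).
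$$
Subtract (14) and use $n^2\sigma^2\ge n/9\ge T/36$. This gives
$$
\mathrm{Price}(\rho)\ge\bar\rho\,\frac{T}{36}\Big(\frac1{12}-\frac1{36}-\frac1{1200}\Big)\ge\frac{\bar\rho\,T}{700}.\qquad∎
$$
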